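# The Cubic Barrier in Functional Risk Minimization for Gaussian Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional Risk Minimization (FRM) assumes that each label comes from its own random member of the model class, and it replaces the expected risk by objectives that are easier to compute. We ask how much any tractable replacement must lose. We study the zero-one loss for homogeneous linear classifiers with standard Gaussian inputs in $\mathbb R^d$, and allow the random classifier to have any distribution.

If the best classifier has error $\mathrm{opt}$, then error $\mathrm{opt}+O(\mathrm{opt}^3)+\delta$ can be reached in time $\mathrm{poly}(d,1/\delta)$. Time $(d^{O(k)}+2^{\mathrm{poly}(k)})\,\mathrm{poly}(1/\delta)$ divides the cubic term by $k$. This tradeoff is optimal in the statistical query model: in high dimension, a learner that returns a classifier from the class needs complexity $d^{\Omega(k)}$ to match it. A nearly matching bound holds for arbitrary predictors. The cubic guarantee is a benefit of functional noise, since no polynomial statistical query learner achieves it under arbitrary label noise.

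## 1 Introduction

An assumption about noise is useful when it lets us do something that we could not do without it. Alet et al. (2024) propose to place the noise in function space. In their **Functional Generative Models (FGMs)**, a parameter $\theta_i$ is drawn for each example from an unknown distribution $\mathcal P$, and the label is $y_i=f_{\theta_i}(x_i)$. The learner still wants a single parameter with low expected risk.

Their derivation of FRM starts by rewriting that risk exactly, as an objective in function space (their equation 1). Since the $\theta_i$ are hidden, they pass to a likelihood, and then to variational and Taylor approximations of it. These steps come with no bound on the risk that is lost, and the authors identify computation as the main limitation of the method.

Two questions follow. How far can the approximations be improved while remaining tractable? And does the FGM assumption make risk minimization any easier than it is with arbitrary labels?

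We answer both for homogeneous linear classifiers with standard Gaussian inputs and the zero-one loss. Our contributions are:

1. We give a polynomial-time algorithm with excess risk $O(\mathrm{opt}^3)+\delta$ for every $\mathcal P$. A version whose cost in the dimension is $d^{O(k)}$ has excess risk $O(\mathrm{opt}^3/k)+\delta$.
2. We prove a matching statistical query lower bound for learners that, like FRM, return a member of the class. Given $\mathrm{opt}\le\eta$ and a target excess risk $\varepsilon\ll\eta^3$, the optimal exponent of $d$ is $\Theta(\eta^3/\varepsilon)$.
3. We show that, in the same model, arbitrary predictors gain little and arbitrary label noise is strictly harder.

## 2 Background and related work

### 2.1 Risk minimization and statistical queries

Throughout, $x\sim\mathcal N(0,I_d)$ with $d\ge3$, labels lie in $\{-1,1\}$, and $f_v(x)=\operatorname{sign}(v\cdot x)$ for a unit vector $v$. We write
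$$\operatorname{err}(h)=\mathbb P[h(x)\ne y],\qquad \mathrm{opt}=\min_{|v|=1}\operatorname{err}(f_v).$$
The letters $c,C$ denote positive absolute constants that may change from line to line. Tensor norms are Frobenius norms. Time counts real arithmetic operations, with standard linear algebra at polynomial cost.

**Empirical risk minimization.** Minimizing the training error on $O(d/\varepsilon^2)$ examples gives excess risk $\varepsilon$ for any label distribution. The obstacle we study is therefore computational.

**Statistical queries (SQ).** An SQ learner (Kearns, 1998) adaptively chooses $Q$ functions $\psi(x,y)\in[-1,1]$. For each one, an oracle returns $\mathbb E\psi$ up to an adversarial error of at most $\tau$. We call $Q/\tau^2$ the learner's *complexity*. The learner is *proper* if it returns some $f_v$.

**Relation to FRM.** Gradient training that uses averages of bounded per-example gradients, and tolerates errors $\tau$ in those averages, is an SQ procedure. Our lower bounds apply to it whichever training objective is chosen.

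### 2.2 Related work

The linear FGM is known in econometrics as the random-coefficient binary choice model, where the aim is to estimate $\mathcal P$ (Ichimura and Thompson, 1998; Gautier and Kitamura, 2013). For finitely supported $\mathcal P$, Sun et al. (2014) and Chen et al. (2022) recover the components or their span.

The closest lower bound is that of Diakonikolas, Kane and Sun (2023), for learning such mixtures in total variation. In their planar example, which matches about $k$ moments, the best halfspace has advantage of order $k^{-2}$ over guessing. For our problem this corresponds to an exponent $\varepsilon^{-1/2}$ when $\mathrm{opt}$ is near $1/2$. We obtain the optimal exponent $1/\varepsilon$ when there is no promise on $\mathrm{opt}$, and we determine how the exponent falls with $\mathrm{opt}$.

For general $\mathcal P$, the best previous guarantees that we know are those for arbitrary labels. There, excess risk $\varepsilon$ costs $d^{O(1/\varepsilon^2)}$ (Kalai et al., 2008; Diakonikolas, Kane and Nelson, 2010), which is optimal for SQ learners (Diakonikolas et al., 2021b). Polynomial time gives error $O(\mathrm{opt})+\delta$ (Awasthi et al., 2017). Approximation schemes give $(1+\gamma)\mathrm{opt}+\delta$ (Daniely, 2015; Diakonikolas et al., 2021a), most recently for affine halfspaces with exponent $O(\gamma^{-2})$ (arXiv:2612.46328, Theorem 5.3). These bounds give an exponent of order $\mathrm{opt}^{-4}$ at excess risk $O(\mathrm{opt}^3)$. Ours is an absolute constant.

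We borrow several ideas:

- Localization comes from Awasthi et al. (2017) and Daniely (2015).
- Searching the influential subspace of a polynomial comes from Diakonikolas et al. (2021a).
- Cohen et al. (2016) exploit the fact that a smoothed geometric median objective is well conditioned outside one direction.
- The lower bound uses a hidden direction (Diakonikolas, Kane and Stewart, 2017) and the duality between moment matching and polynomial approximation (Diakonikolas et al., 2021b).

## 3 Linear functional generative models: the cost of minimizing the risk

### 3.1 Description

A **linear FGM** is specified by an arbitrary distribution $\mathcal P$ on the unit sphere. It draws $\theta\sim\mathcal P$ independently of $x$ and reveals only $(x,f_\theta(x))$.

Two classifiers disagree with probability $\angle(\theta,v)/\pi$. Define
$$F(z)=\mathbb E_{\theta\sim\mathcal P}\arccos(\theta\cdot z),\qquad |z|\le1.$$
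Then $\operatorname{err}(f_v)=F(v)/\pi$, and $F$ is 1-Lipschitz on the sphere in angular distance. Minimizing the risk means finding a spherical median of $\mathcal P$ from one bit about each draw. We fix a minimizer $v^*$ on the sphere and put $F^*=F(v^*)=\pi\,\mathrm{opt}$.

### 3.2 What tractable learners can achieve

**Reaching cubic excess risk.** Our algorithm needs no knowledge of $\mathcal P$ or $\mathrm{opt}$. The following theorem is proved in Appendix A.

**Theorem 1 (Cubic Risk Theorem).** *There is an algorithm that takes an integer $k\ge1$, a number $\delta\in(0,1/2)$ and samples from any linear FGM. It runs in time $(d^{Ck}+2^{Ck^C})\delta^{-C}$ and, with probability at least $0.9$, returns a unit vector $v$ with*
$$\operatorname{err}(f_v)\le\mathrm{opt}+C\,\frac{\mathrm{opt}^3}{k}+\delta.$$
*The same error is achieved by a proper SQ learner of complexity $d^{Ck}\delta^{-C}$.*

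**Going below it.** The next theorem is proved in Appendix B.

**Theorem 2 (Cubic Barrier Theorem).** *Let $d\ge C$, $k\ge1$ and $0<\eta\le1/2$. Consider a possibly randomized SQ learner of complexity at most*
$$c\binom{d+k-2}{k+1}.$$
*In each case below there are a distribution with standard Gaussian inputs and $\mathrm{opt}\le\eta$, and a valid oracle, such that the output $h$ satisfies the stated bound with probability at least $0.9$.*

*(a) If the learner is proper, the distribution is a linear FGM and $\operatorname{err}(h)\ge\mathrm{opt}+c\eta^3/k$.*

*(b) For any learner and any $\gamma>0$, the distribution is a linear FGM and $\operatorname{err}(h)\ge\mathrm{opt}+c_\gamma\eta^3/k^{1+\gamma}$, where $c_\gamma>0$ depends only on $\gamma$.*

*(c) For any learner, if the distribution need not be a linear FGM, then $\operatorname{err}(h)\ge\mathrm{opt}+c\eta/k^2$.*

**Determining the exponent.** Let $\mathrm{SQ}(d,\eta,\varepsilon)$ be the least complexity of a proper learner that reaches excess risk $\varepsilon$, with probability $2/3$, on all linear FGMs with $\mathrm{opt}\le\eta\le1/2$. Put $\kappa=\eta^3/\varepsilon$. If $\kappa\ge C$ and $d\ge C\kappa^2$, then
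$$d^{\,c\kappa}\ \le\ \mathrm{SQ}(d,\eta,\varepsilon)\ \le\ d^{\,C\kappa}\,\varepsilon^{-C}.$$
For the upper bound, use Theorem 1 with $k=\lceil C\kappa\rceil$ and $\delta=\varepsilon/2$. For the lower bound, use Theorem 2(a) with $k=\lfloor c\kappa\rfloor$. The binomial coefficient is at least $(d/(2k+2))^{k+1}$.

**Separating functional noise from arbitrary noise.** With $k=1$, Theorem 1 gives error $\mathrm{opt}+O(\mathrm{opt}^3)+\delta$ at polynomial cost. For arbitrary labels, take $\delta=\eta^3$ and $k=\lfloor c/\eta\rfloor$ in Theorem 2(c). For every small fixed $\eta$, the same guarantee then costs $d^{\Omega(1/\eta)}$ as $d\to\infty$. No polynomial in $d$ and $1/\delta$ suffices.

## 4 Learning in function space: where the cube comes from

### 4.1 An informal picture

Most of $\mathcal P$ lies within angle $O(\mathrm{opt})$ of $v^*$. This mass gives the risk a curvature of order at least $1/\mathrm{opt}$, except in a few directions that second moments reveal. Non-convexity comes only from distant classifiers. They have mass $O(\mathrm{opt})$, so they contribute a slope of $O(\mathrm{opt})$.

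Against that curvature, this slope moves the minimizer by $O(\mathrm{opt}^2)$ and changes the risk by $O(\mathrm{opt}^3)$. The lower bound realizes this displacement in a direction that the first $k$ moments do not reveal.

### 4.2 Expanding the risk around a classifier

Fix a unit vector $v$ and $r\in(0,\pi)$. For $u\perp v$ with $|u|\le1$, put
$$G(u)=F(v\cos r+u\sin r).$$
Unit vectors $u$ correspond to the classifiers at angle $r$ from $v$. Let $\varphi=\angle(\theta,v)$, let $\theta_\perp$ be the projection of $\theta$ on $v^\perp$, and set
$$\alpha=\cos r\cos\varphi,\qquad\beta=\sin r\sin\varphi,\qquad\omega=(1-\alpha^2)^{-1/2}.$$
Since $1-\alpha^2=\sin^2r+\cos^2r\sin^2\varphi$,
$$\max(\sin r,\sin\varphi)\le1/\omega\le\sin r+\sin\varphi.\tag{1}$$

Two quantities govern the analysis:
$$m(v,r)=\sin r\;\mathbb E\omega\in[\sin r,1],\qquad M(v,r)=\sin^2r\;\mathbb E\omega\in[\sin^2r,1].\tag{2}$$
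The algorithm uses neither. It uses the Taylor tensors $T_j$ of $G$ at zero, which can be estimated from labels.

### 4.3 The algorithm

Let $N$ be the absolute constant of Lemma 3, and let $r_i=2^{-i}/10$.

1. Estimate $\mathbb E\theta=\sqrt{\pi/2}\,\mathbb E[yx]$ to within $1/50$. Normalize it to obtain the root of a tree. If the estimate is zero, use any unit vector.
2. At each node $v$ of depth $i$ with $r_i>\delta$, estimate $T_1,T_2$ at radius $r_i$. Let $S$ be spanned by $v$, $\widehat T_1$ and the $N$ eigenvectors of $\widehat T_2$ with largest absolute eigenvalues. The children of $v$ form an $r_i/4$-net of the unit vectors in $S$ within angle $r_i$ of $v$.
3. For each node $v$ and each multiple $r$ of $\delta$ in $[\delta,\pi-\delta]$, list candidate minimizers of $G$ using Lemma 4.
4. Estimate the risk of all nodes and candidates to within $\delta$, and return the best.

Step 2 halves the distance to $v^*$ until $m=O(\mathrm{opt})$, which forces $M=O(\mathrm{opt}^3)$. Step 3 then loses only $O(M/k+\delta)$.

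## 5 Conclusion

For Gaussian halfspaces, functional noise has a computational benefit that needs no parametric model for $\mathcal P$. It permits cubic excess risk in polynomial time. Among proper SQ learners, each further factor $k$ costs $d^{\Theta(k)}$, whatever training objective is used.

The results have limits. They concern homogeneous linear classifiers and Gaussian inputs, and the lower bounds concern the SQ model. The algorithm is different from the FRM objectives of Alet et al., and its constants are too large for practice. For improper learners, a factor $k^\gamma$ in the excess risk separates our two bounds.

## Appendix A. Proof of the Cubic Risk Theorem

We use the following inequality in both appendices. For $|t|\le1$ and $|t_0|<1$,
$$\left|\arccos t-\arccos t_0+\frac{t-t_0}{\sqrt{1-t_0^2}}\right|\le C\frac{(t-t_0)^2}{(1-t_0^2)^{3/2}}.\tag{3}$$
If $|t-t_0|\le(1-t_0^2)/4$, this is Taylor's theorem. Otherwise the right side dominates both the linear term and the bound $|\arccos t-\arccos t_0|\le C|t-t_0|^{1/2}$.

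### A.1 Approximating the risk by polynomials

Truncating the Taylor series at degree $k$ gives an error bound of order $M/\sqrt k$. Reweighting the same terms gives $M/k$.

**Lemma 1.** *For $|u|\le1$, we have $G(u)=G(0)+\sum_{j\ge1}\langle T_j,u^{\otimes j}\rangle$, where the $T_j$ are symmetric and*
$$T_1=-\sin r\;\mathbb E[\omega\theta_\perp],\qquad T_2=-\tfrac12\sin^2r\;\mathbb E[\alpha\omega^3\theta_\perp\theta_\perp^\top],\qquad\|T_j\|\le CMj^{-3/2}\quad(j\ge2).$$
*There are explicit numbers $\mu_2,\dots,\mu_k$, depending only on $k$ and bounded in absolute value by $C^k$, such that*
$$\Big|G(u)-G(0)-T_1\cdot u-\sum_{j=2}^k\mu_j\langle T_j,u^{\otimes j}\rangle\Big|\le CM/k.$$

**Proof.** Write $\theta_\perp=w\sin\varphi$ with $|w|=1$. Then $G(u)=\mathbb E\,g(w\cdot u)$, where $g(t)=\arccos(\alpha+\beta t)$.

Fix $\theta$ and put $a_\pm=\beta/(1\mp\alpha)$. These lie in $[0,1]$ because $|\alpha|+\beta\le1$. Let $\psi$ be uniform on $[0,\pi/2]$, and let $\lambda=a_+\cos^2\psi-a_-\sin^2\psi$. The identity $\mathbb E_\psi(A\cos^2\psi+B\sin^2\psi)^{-1}=(AB)^{-1/2}$ gives, for $|t|<1$,
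$$g'(t)=-\frac{\beta\omega}{\sqrt{(1-a_+t)(1+a_-t)}}=-\beta\omega\,\mathbb E_\psi\frac1{1-\lambda t}.$$
The Taylor coefficients of $g$ are therefore $g_j=-\beta\omega\,\mathbb E_\psi\lambda^{j-1}/j$. Set $T_j=\mathbb E[g_jw^{\otimes j}]$. Since $\mathbb E_\psi\lambda=\alpha\beta\omega^2$, this gives the formulas for $T_1$ and $T_2$.

Let $\Lambda=\max(\cos^2\psi,\sin^2\psi)\ge1/2$. Using (1),
$$|\lambda|\le\Lambda,\qquad\beta\omega|\lambda|\le\beta\omega(a_++a_-)=2\beta^2\omega^3\le2\omega\sin^2r,\qquad\mathbb P[1-\Lambda\le q]\le2\sqrt q.$$
The last bound gives $\mathbb E\Lambda^n\le C/\sqrt{n+1}$. Hence $|g_j|\le C\omega\sin^2r\;j^{-3/2}$ for $j\ge2$. This proves the bound on $T_j$. By continuity, the expansion holds on the closed ball.

For the reweighting, let $\mathcal T_k$ be the Chebyshev polynomial, and consider the Fejér kernel
$$J(p)=\frac{1-\mathcal T_k(p)}{k^2(1-p)}.$$
It is a polynomial of degree $k-1$ with $J(1)=1$. For $p\in[-1,1)$,
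$$0\le\frac{J(p)}{1-p}\le\Gamma(1-p),\qquad\text{where }\Gamma(q)=\min\Big(\frac1q,\frac2{k^2q^2}\Big).$$
Define the $\mu_j$ by $(1-J(p))/(1-p)=\sum_{j=2}^k\mu_jp^{j-2}$. The coefficients of $\mathcal T_k$ are at most $3^k$ in absolute value, and division by $1-p$ takes partial sums. Thus $|\mu_j|\le C^k$.

We have
$$g(t)-g(0)-g_1t=-\beta\omega t\int_0^1\mathbb E_\psi\frac{s\lambda t}{1-s\lambda t}\,ds.$$
With $p=s\lambda t$, replace $1/(1-p)$ by $(1-J(p))/(1-p)$. The right side becomes $\sum_{j=2}^k\mu_jg_jt^j$. As $\Gamma$ is decreasing, the change is at most $2\omega\sin^2r$ times
$$\mathbb E_\psi\int_0^1\Gamma(1-s\Lambda)\,ds\le2\,\mathbb E_\psi\int_{1-\Lambda}^1\Gamma(q)\,dq\le4\int_0^1\sqrt q\,\Gamma(q)\,dq\le\frac{24}k.$$
Averaging over $\theta$ completes the proof. ∎

### A.2 Estimating the tensors

**Lemma 2.** *In any orthonormal basis of $v^\perp$, each entry of $T_j$ is the mean of an explicit function of $(x,y)$ with second moment at most $\pi^2/4$.*

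**Proof.** Let $Z$ be an independent standard Gaussian, and put $s=u\cdot x+\sqrt{1-|u|^2}\,Z$. The disagreement formula in $\mathbb R^{d+1}$ gives
$$1-\tfrac2\pi G(u)=\mathbb E\big[y\operatorname{sign}((v\cdot x)\cos r+s\sin r)\big].$$
The variable $s$ is standard Gaussian and independent of $v\cdot x$. Expand the sign in $L^2$ in Hermite polynomials, as $\sum_jc_j(v\cdot x)\mathrm{He}_j(s)/\sqrt{j!}$. The $c_j$ are the explicit coefficients of a threshold function, and $|c_j|\le1$.

The Hermite generating function gives $\mathbb E_Z\mathrm{He}_j(s)/\sqrt{j!}=\langle H_j(x),u^{\otimes j}\rangle$. Here an entry of $H_j$ with index multiplicities $(n_i)$ is $\prod_i\mathrm{He}_{n_i}(x_i)/\sqrt{j!}$, in coordinates on $v^\perp$. Its second moment is $\prod_in_i!/j!\le1$. Comparing power series gives $T_j=-\frac\pi2\mathbb E[y\,c_j(v\cdot x)H_j(x)]$. ∎

By Chebyshev's inequality, $Q$ such means can be estimated adaptively to accuracy $\zeta$, with total failure probability at most $0.1$, from $CQ/\zeta^2$ fresh samples each. Alternatively, truncation at level $C/\zeta$ turns each into a statistical query of tolerance $c\zeta^2$. From now on we assume that all estimates have their requested accuracy.

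### A.3 Halving the distance to the optimum

**Lemma 3.** *There are absolute constants $L\ge50$, $N$ and $c_0>0$ with the following property. Suppose that*
$$\angle(v,v^*)\le r\le1/10,\qquad m(v,r)\ge LF^*,$$
*and that $\widehat T_1$ and the symmetric matrix $\widehat T_2$ are within $c_0r^2$ of $T_1$ and $T_2$. Then the subspace $S$ of Section 4.3 satisfies $\operatorname{dist}(v^*,S)<r/8$.*

**Proof.** Write $v^*=a+b$ with $a\in S$ and $b\perp S$, and suppose that $|b|\ge r/8$. Since $v\in S$, we have $|b|\le\sin r$, and $\hat a=a/|a|$ is within angle $r$ of $v$. We will show $F(\hat a)<F(v^*)$, which is a contradiction.

Let $B$ be the event $\varphi>1$. On $B$ we have $\angle(\theta,v^*)>0.9$. Markov's inequality gives $\mathbb P(B)\le2F^*$, and hence
$$r\,\mathbb P(B)\le CM/L.\tag{4}$$

Put $\hat\varphi=\angle(\theta,\hat a)$, $\varphi_a=\arccos(\theta\cdot a)$ and $\omega_a=1/\sin\varphi_a$. As in (1),
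$$\max(|b|,\sin\hat\varphi)\le1/\omega_a\le|b|+\sin\hat\varphi.$$
Thus $1/\omega_a$ and $1/\omega$ differ by at most $2r$, and both are at least $r/8$. It follows that
$$c\,\omega\le\omega_a\le C\omega,\qquad|\omega_a-\omega|\le Cr\omega^2.\tag{5}$$

*First step: moving from $\hat a$ to $a$ increases $F$.* Outside $B$ we have $\hat\varphi\le1.1$ and $\hat\varphi\le\varphi_a\le\pi/2$. Therefore
$$\varphi_a-\hat\varphi\ge\frac{\cos\hat\varphi-\cos\varphi_a}{\sin\varphi_a}=(1-|a|)\,\omega_a\cos\hat\varphi\ge cr^2\omega.$$
For every $\theta$ we have $|\varphi_a-\hat\varphi|\le\arcsin|b|\le r$, by the triangle inequality for the unit vectors $(\theta,0)$, $(\hat a,0)$ and $(a,|b|)$ in $\mathbb R^{d+1}$. Also $r^2\omega\le2r$. With (4), this gives
$$F(a)-F(\hat a)\ge cM-CM/L.\tag{6}$$

*Second step: moving from $a$ to $v^*$ cannot undo the increase.* Put $s=\theta\cdot b$ and $W=\mathbb E[\omega^3s^2]$. By (3), (5) and Cauchy–Schwarz,
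$$F(v^*)-F(a)\ge-|\mathbb E[\omega s]|-Cr\,\mathbb E[\omega^2|s|]-CW\ge-|\mathbb E[\omega s]|-C\sqrt{MW}-CW.\tag{7}$$
Since $b\perp\widehat T_1$,
$$|\mathbb E[\omega s]|=|T_1\cdot b|/\sin r\le c_0r^2\le2c_0M.$$

Outside $B$ we have $\alpha>1/2$, so $1\le2\alpha+3\cdot\mathbf 1_B$ everywhere. By (1), $\omega^3s^2\le r$. The choice of $S$ gives
$$|b^\top\widehat T_2b|\le|b|^2\|\widehat T_2\|/\sqrt N\le C|b|^2M/\sqrt N.$$
Combining these facts,
$$W\le\frac{4|b^\top T_2b|}{\sin^2r}+3r\,\mathbb P(B)\le CM\big(N^{-1/2}+c_0+L^{-1}\big).$$
For large $N,L$ and small $c_0$, adding (6) and (7) gives $F(v^*)>F(\hat a)$. ∎

Under the hypotheses of the lemma, $\hat a$ is within angle $r/4$ of $v^*$ and within angle $r$ of $v$. Some child of $v$ is therefore within angle $r/2$ of $v^*$.

### A.4 Searching at a fixed radius

**Lemma 4.** *Given $v$ and $r\in[\delta,\pi-\delta]$, one can list, in time $(d^{Ck}+2^{Ck^C})\delta^{-C}$, unit vectors in $v^\perp$ of which one satisfies*
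$$G(u)\le\min_{|u'|=1}G(u')+CM/k+\delta.$$

**Proof.** We first describe a dimension reduction. Let
$$p(u)=\ell\cdot u+\sum_{j=2}^K\langle A_j,u^{\otimes j}\rangle$$
be a polynomial on a Euclidean space $E$, with symmetric tensors satisfying $\|A_j\|\le R$. Flatten each $A_j$ into a matrix with $\dim E$ rows. Let $V$ be spanned by $\ell$ and the top $n$ left singular vectors of each matrix. If this span is zero, take any line instead.

The remaining singular values are at most $R/\sqrt n$. Replacing the factors of $u^{\otimes j}$ one at a time by their projections gives
$$|p(u)-p(\Pi_Vu)|\le K^2R/\sqrt n\qquad(|u|\le1).$$
Add one further direction to $V$, unless $V=E$, and call the result $V'$. Every unit vector of $E$ has the same projection on $V$ as some unit vector of $V'$. Restricting from the sphere of $E$ to that of $V'$ therefore raises the minimum of $p$ by at most $2K^2R/\sqrt n$.

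We apply this twice. Recall that $M\ge c\delta^2$.

*First reduction.* Estimate $T_1,\dots,T_k$ to accuracy $C^{-k}\delta^2$, and form the reweighted polynomial $p_1$ of Lemma 1. It approximates $G-G(0)$ within $CM/k$, and we may take $R=C^kM$. Choosing $n=2^{O(k)}$ gives a subspace $V_1$ of dimension $2^{O(k)}$. Restriction to its sphere raises the minimum of $G$ by at most $CM/k$.

*Second reduction.* Estimate the restrictions of $T_1,\dots,T_{k^2}$ to $V_1$, to accuracy $\delta^2/k^3$. They have $2^{O(k^3)}$ entries. By Lemma 1, the ordinary Taylor polynomial $p_2$ of degree $k^2$ built from them approximates $G-G(0)$ within $CM/k$ on the unit ball of $V_1$. Now $R=CM$. Choosing $n=k^{10}$ gives a subspace $V_2$ of dimension $O(k^{12})$, at a further loss of $CM/k$.

*Enumeration.* Let $e\in V_2$ be a unit vector parallel to the linear coefficient of $p_2$. Write unit vectors of $V_2$ as $e\cos t+u'\sin t$, with $u'\perp e$ of unit length. The nonlinear part of $p_2$ is $CMk^4$-Lipschitz on the ball. Rounding $u'$ to a $k^{-5}$-net leaves the linear part unchanged, so it changes $p_2$, and hence $G$, by at most $CM/k$. Rounding $t$ to a multiple of $\delta$ changes $G$ by at most $\delta$. The resulting list has size at most $2^{Ck^C}/\delta$. ∎

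### A.5 Completing the proof

Every node has a bounded number of children, and the depth is $O(\log(1/\delta))$. The tree thus has at most $\delta^{-C}$ nodes. Lemmas 2 and 4 give the running time.

We claim that some node $v$, with $\rho=\angle(v,v^*)$, satisfies
$$\rho\le\delta\qquad\text{or}\qquad M(v,r)\le C(F^*)^3\ \text{ for all }r\in(0,\pi)\text{ with }r\le\rho.\tag{8}$$

If $F^*>1/(4L)$, the root satisfies (8) because $M\le1$.

Otherwise $|\mathbb E\theta-v^*|\le F^*\le1/50$, so the root is within angle $1/10$ of $v^*$. Follow the children provided by Lemma 3 for as long as $m(v,r_i)\ge LF^*$. If we reach a leaf, then $\rho\le\delta$. If not, we reach a node with $\rho\le r_i$ and $m(v,r_i)<LF^*\le1/4$.

At this node $\mathbb E\sin\varphi\le F(v)\le F^*+r_i$. By (1) and Jensen's inequality,
$$m(v,r_i)\ge\frac{\sin r_i}{2r_i+F^*}.$$
Thus $0.99\,r_i\le r_i/2+L(F^*)^2$, which gives $r_i\le3L(F^*)^2$. The function
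$$m(v,r)=\mathbb E(1+\cot^2r\sin^2\varphi)^{-1/2}$$
is nondecreasing on $(0,\pi/2]$. So $M(v,r)\le r_i\,m(v,r_i)\le3L^2(F^*)^3$ for all $r\le r_i$. This proves (8).

If $\rho\le\delta$, the node itself has $F(v)\le F^*+\delta$. Otherwise, let $r$ be the largest radius of Step 3 that is at most $\rho$. Then $\rho-r\le2\delta$, so $\min_{|u|=1}G(u)\le F^*+2\delta$. Lemma 4 gives a candidate with
$$F\le F^*+C(F^*)^3/k+3\delta.$$
Step 4 loses a further $O(\delta)$. Rescaling $\delta$ gives the stated error.

An SQ learner is not charged for computation between queries. It can replace the search in Lemma 4 by exact minimization of $p_1$ over the sphere. This produces one candidate for each pair $(v,r)$ and has complexity $d^{Ck}\delta^{-C}$. ∎

## Appendix B. Proof of the Cubic Barrier Theorem

Let $e$ be the first basis vector, and write $x=(x_1,x')$ and $\hat x=x'/|x'|$. For a unit vector $w\perp e$, put $z(r,w)=e\cos r+w\sin r$. The hidden direction $u$ is uniform on the unit sphere of $e^\perp$.

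We write $\langle p,h\rangle=\mathbb E[p(x)h(x)]$. If $\mathbb E[y\mid x]=p(x)$, then $\operatorname{err}(h)=(1-\langle p,h\rangle)/2$.

Set $D=\binom{d+k-2}{k+1}$. For $d\ge12$, increasing $k$ by one multiplies $D$ by $(d+k-1)/(k+2)\ge(1+1/k)^2$. Hence
$$D\ge k^2(d-1)(d-2)/2.\tag{9}$$

### B.1 Hiding a direction in functional noise

We use two classical results (DeVore and Lorentz, 1993):

- **Bernstein:** the uniform distance on $[-1,1]$ from $|s|$ to the polynomials of degree at most $n$ is at least $c/n$.
- **Jackson:** for a 1-Lipschitz function, this distance is at most $C/n$.

**Lemma 5.** *There are absolute constants $\bar r,c_1>0$ such that, for $0<r\le\bar r$, there are distributions $\mathcal Q_u$ on the sphere whose label means $q_u(x)=\mathbb E_{\theta\sim\mathcal Q_u}f_\theta(x)$ satisfy*
$$\langle q_u,f_{z(r,u)}\rangle\ge c_1r/k,$$
*and, for every fixed $h$ with $|h|\le1$,*
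$$\mathbb E_u\langle q_u,h\rangle^2\le C\min(1,dr^2)/D.$$

**Proof.** If $w\cdot u=t$, the angle between $z(r,w)$ and $z(r,u)$ is $g(t)=\arccos(\cos^2r+t\sin^2r)$. The substitution $t=1-2s^2$ turns $g$ into $2\arcsin(|s|\sin r)$. This differs from $2|s|\sin r$ by a $Cr^3$-Lipschitz function. By Bernstein's and Jackson's theorems at degree $2k$, for small $r$ the function $g$ has distance at least $cr/k$ from the polynomials of degree at most $k$.

By Hahn–Banach and Riesz representation, there is a signed measure $\sigma$ on $[-1,1]$, of total variation one, that annihilates these polynomials and has $-\int g\,d\sigma\ge cr/k$.

Define $\mathcal Q_u$ as follows. Draw $t\sim|\sigma|$. Draw $w$ uniformly among the unit vectors of $e^\perp$ with $w\cdot u=t$. Output $z(r,w)$ multiplied by the sign of $\sigma$ at $t$. Since $f_{-\theta}=-f_\theta$ and $\int d\sigma=0$,
$$q_u=\int\mathbb E\big[f_{z(r,w)}-f_e\;\big|\;w\cdot u=t\big]\,d\sigma(t).\tag{10}$$
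In particular, $\langle q_u,f_{z(r,u)}\rangle=-\frac2\pi\int g\,d\sigma$, which proves the first claim.

For the second claim, let $P_j$ be the Gegenbauer polynomials of $S^{d-2}$, normalized by $P_j(1)=1$. Let $N_j$ be the dimension of the space of degree-$j$ spherical harmonics, and let $h_j$ denote the degree-$j$ component of a function $h$ on that sphere. We use the following standard facts (Dai and Xu, 2013):
$$N_j\ge\binom{d+j-3}{j},\qquad\mathbb E_{\hat x}[P_j(u\cdot\hat x)h(\hat x)]=\frac{h_j(u)}{N_j},$$
$$\mathbb E[P_j(w\cdot\hat x)\mid w\cdot u=t]=P_j(t)P_j(u\cdot\hat x).$$

Condition on $x_1$ and $|x'|$. Then $f_{z(r,w)}(x)-f_e(x)$ is a function of $w\cdot\hat x$. The last identity and the vanishing moments of $\sigma$ give
$$q_u=\sum_{j>k}b_jP_j(u\cdot\hat x),$$
with coefficients independent of $u$. Since $|q_u|\le1$, we have $\sum_jb_j^2/N_j\le1$. Therefore
$$\mathbb E_u\big(\mathbb E_{\hat x}[q_uh]\big)^2=\sum_{j>k}\frac{b_j^2\,\mathbb Eh_j^2}{N_j^2}\le\frac1D.$$

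By (10), $q_u$ vanishes unless $|x_1|\le|x'|\tan r$. This event has probability at most $\min(1,Cr\sqrt d)$. Minkowski's inequality over $(x_1,|x'|)$ completes the proof. ∎

**Lemma 6.** *Consider label means $p_u=p_0+\nu\chi q_u$, where $\nu\in(0,1]$, $\chi$ is an indicator function, and $p_0,\nu,\chi,r$ do not depend on $u$. For a learner as in Theorem 2, there are a direction $u$ and a valid oracle such that, with probability at least $0.9$ and with $z=z(r,u)$,*
$$2(\operatorname{err}(h)-\mathrm{opt})\ge\langle p_0,f_z-h\rangle+\nu\langle\chi q_u,f_z\rangle-\frac{\nu c_1r}{4k}.\tag{11}$$

**Proof.** Every query has the form $\psi_0(x)+y\psi_1(x)$ with $|\psi_1|\le1$. Run the learner with the answers $\mathbb E\psi_0+\langle p_0,\psi_1\rangle$. The queries and output of this run are independent of $u$.

Under $p_u$, each answer has error at most $|\langle q_u,\chi\psi_1\rangle|$. By Lemma 5 and Markov's inequality, some answer is invalid with probability at most $CQ/(D\tau^2)$. In the same way, using (9),
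$$\mathbb P\Big[|\langle q_u,\chi h\rangle|>\frac{c_1r}{4k}\Big]\le\frac{Cdk^2}{D}\le\frac Cd.$$
Under the hypotheses of Theorem 2, these probabilities sum to at most $0.1$. Fix a $u$ for which the failure probability is at most $0.1$.

Let the oracle give the answers above whenever they are valid, and the true means otherwise. Now (11) follows from $2(\operatorname{err}(h)-\mathrm{opt})\ge\langle p_u,f_z-h\rangle$. ∎

It remains to choose $p_0$ and $r$. We may assume that $\eta$ is below a small absolute constant, and it suffices to ensure $\mathrm{opt}\le3\eta$. Both reductions change only the constants.

### B.2 Proper learners: part (a)

Let $\mathcal P$ be the following mixture:

- with probability $1-2\eta$, output $z(\eta,w)$ for a uniform unit vector $w\perp e$;
- with probability $\eta$, output $-e$;
- with probability $\eta$, draw from $\mathcal Q_u$.

Then $\operatorname{err}(f_e)\le3\eta$, and $p_u=p_0+\eta q_u$, where $p_0$ comes from the first two components.

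For a unit vector $v$ at angle $s$ from $e$, the quantity $A(s)=\mathbb E_w\angle(z(\eta,w),v)$ depends only on $s$. We have
$$\langle p_0,f_v\rangle=1-\eta-\tfrac2\pi\Psi(s),\qquad\Psi(s)=(1-2\eta)A(s)+\eta(\pi-s).$$
Choose $r$ to minimize $\Psi$ on $[0,\pi]$. We show that $c\eta^2\le r\le C\eta$.

The vectors $z(\eta,w)$ and $z(\eta,-w)$ are at angle $2\eta$. The triangle inequality gives $A(s)\ge\eta=A(0)$, so
$$\Psi(s)\ge\Psi(0)-\eta s.\tag{12}$$

For $s\le\eta$, apply (3) with $t_0=\cos\eta$ and $t=z(\eta,w)\cdot v$. Here $|\mathbb E(t-t_0)|\le s^2/2$ and $|t-t_0|\le2\eta s$. It follows that $A(s)\le\eta+Cs^2/\eta$. Taking $s$ to be a small multiple of $\eta^2$ gives $\Psi(r)\le\Psi(0)-c\eta^3$. By (12), $r\ge c\eta^2$.

In the other direction, $A(r)\ge r-\eta$ and $\Psi(r)\le\Psi(0)\le5\eta$. Hence $r\le C\eta\le\bar r$.

By the choice of $r$, every proper $h$ satisfies $\langle p_0,f_{z(r,u)}-h\rangle\ge0$. Lemma 6, with $\nu=\eta$ and $\chi=1$, now gives
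$$\operatorname{err}(h)-\mathrm{opt}\ge\frac{3c_1\eta r}{8k}\ge\frac{c\eta^3}k.\qquad∎$$

### B.3 Arbitrary predictors: part (b)

An improper learner could profit from $p_0$ itself. We prevent this by making $f_e$ Bayes optimal for $p_0$, while keeping $p_0$ very flat near the decision boundary.

Fix $n\ge1$ with $1/(2n+1)\le\gamma$. Put
$$s=2^{-n}\eta^2,\qquad s_j=(\eta^{-2}+js^{-2})^{-1/2}\quad(0\le j\le n).$$
With probability $\eta$, draw from $\mathcal Q_u$. With probability $a\binom njs_j/\eta$, output the normalization of
$$(-1)^j\big(e+s_jZ/\sqrt{d-1}\big),$$
where $Z$ is standard Gaussian on $e^\perp$. The number $a\le1$ makes the probabilities sum to one.

The components with $j\ge1$ have total mass at most $2^ns/\eta=\eta$. The component $j=0$ has mean angle at most $\eta$ from $e$. So $\operatorname{err}(f_e)\le3\eta$.

Let $\xi=\sqrt{d-1}\,x_1/|x'|$. Component $j$ has label mean $(-1)^j\sqrt{2/\pi}\,s_j^{-1}\int_0^\xi\exp(-t^2/2s_j^2)\,dt$. By the binomial theorem, $p_u=p_0+\eta q_u$ with
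$$p_0(x)=\sqrt{\frac2\pi}\,\frac a\eta\int_0^\xi\exp\Big(-\frac{t^2}{2\eta^2}\Big)\Big(1-\exp\Big(-\frac{t^2}{2s^2}\Big)\Big)^n dt.$$
Thus $p_0$ has the sign of $x_1$, so $\langle p_0,h\rangle\le\langle p_0,f_e\rangle$ for every $h$. Also $|p_0|\le|\xi|^{2n+1}/(\eta s^{2n})$.

The classifiers $f_e$ and $f_z$, with $z=z(r,u)$, differ only if $|\xi|\le|Y|\tan r$, where $Y=\sqrt{d-1}\,u\cdot\hat x$. The variable $\xi$ has a Student density, which is bounded by one. It is independent of $Y$, and $\mathbb EY^{2n+2}\le(2n+1)!!$. Consequently, with $C_n$ depending only on $n$,
$$\langle p_0,f_z-h\rangle\ge\langle p_0,f_z-f_e\rangle\ge-C_n\,\eta r\,(r/\eta^2)^{2n+1}.$$

Take $r=c_\gamma\eta^2k^{-1/(2n+1)}$, with $c_\gamma$ small enough that this loss is at most $\eta c_1r/(4k)$. Lemma 6 gives
$$\operatorname{err}(h)-\mathrm{opt}\ge\frac{\eta c_1r}{4k}\ge\frac{c_1c_\gamma}{4}\,\frac{\eta^3}{k^{1+\gamma}}.\qquad∎$$

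### B.4 Arbitrary labels: part (c)

Take $\chi=\mathbf 1\{|x_1|\le\eta\}$, $\nu=1$ and $p_0=(1-\chi)f_e$. Then $|p_u|\le1$ and $\operatorname{err}(f_e)\le\eta$.

For every unit vector $w\perp e$, and a standard Gaussian variable $Z$,
$$\Delta:=\mathbb P\big[f_{z(r,w)}\ne f_e,\ |x_1|>\eta\big]\le\mathbb E(|Z|\tan r-\eta)_+\le Cr^2/\eta.$$
It follows that $\langle p_0,f_z-h\rangle\ge-2\Delta$ for every $h$. By (10), $\mathbb E[(1-\chi)|q_u|]\le2\Delta$, so $\langle\chi q_u,f_z\rangle\ge c_1r/k-2\Delta$.

Lemma 6 gives
$$2(\operatorname{err}(h)-\mathrm{opt})\ge\frac{3c_1r}{4k}-\frac{Cr^2}\eta.$$
Taking $r$ to be a small multiple of $\eta/k$ gives excess risk at least $c\eta/k^2$. ∎
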